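# Agnostic Selection of Side Information in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits in which the learner is given a finite family $\Phi$ of representations, each a partition of the state space. Nothing is assumed about how the representations relate to one another, to the state distribution, or to the bounded rewards. For a known horizon $T$, we give one algorithm whose regret against the best policy based on $\phi$ is $\tilde O(T^{2/3}N_\phi^{1/3})$ for all $\phi\in\Phi$ simultaneously. Here $N_\phi$ is the number of cells of $\phi$, and $\tilde O$ hides a polynomial in the number of actions, in $\ln|\Phi|$, and in other logarithmic terms. Bounds of this form are impossible for general policy classes. A second tuning has regret $\tilde O(\sqrt T)$ against fixed actions and $\tilde O(T^{3/4}N_\phi^{1/4})$ against every $\phi$.

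Our main tool is a test that departs from a given policy in only $\tilde O(\sqrt N/\varepsilon^2)$ out of $\tilde O(N/\varepsilon^3)$ rounds. It either certifies that no representation with at most $N$ cells improves on the policy by more than $\tilde O(\varepsilon)$, or establishes that a better policy can be learned. The number of departures is optimal up to the hidden factors. The better policy may refine or combine the given representations, and we prove that going outside them is necessary. The algorithms are not computationally efficient.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a state, chooses an action, and observes the reward of that action alone. The state often carries far more detail than the decision requires. A visitor to a web page has a country, a town, a device and a browsing history, and each subset of these attributes sorts visitors into groups. Coarse groupings can be learned quickly. Fine groupings may permit better decisions, but need more exploration.

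Seldin et al. (2011) proposed handing the learner abundant side information and charging it only for the part it uses. Their regret bound depends on the number of states times the mutual information between states and actions. This product is small when the policy nearly ignores the state. However, a policy that acts on one balanced binary attribute has mutual information $\ln 2$, and is charged for the whole state space.

We pursue the same goal for an arbitrary finite family of groupings, which we call representations. The regret against a representation should depend on its own number of cells, however fine the other representations are. We do not assume that any representation determines the expected rewards or the optimal action. This distinguishes our setting from earlier work on selecting state representations, where one candidate is assumed to be a correct model (Maillard et al., 2011).

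The problem is an instance of model selection. Foster et al. (2020) asked whether regret of order $T^{\alpha}(\ln|\Pi|)^{1-\alpha}$, for some $\alpha<1$, can be attained against every class $\Pi$ in a nested sequence. Marinov and Zimmert (2021) showed that it cannot, even in stochastic problems. General methods that have regret $B$ against the simplest class guarantee nothing against a representation with more than $B$ cells.

We show that representations admit such a bound, with $\alpha=2/3$ and a polylogarithmic dependence on the size of the family. Learning a table with $N$ cells takes at least of order $N$ observations of rewards. We prove that about $\sqrt N$ observations suffice to decide whether this investment is worthwhile, and that the same observations serve the entire family.

Section 2 gives definitions and Section 3 states the results. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bounds, and Section 7 discusses what remains open.

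## 2 Definitions

Let $\mathcal S$ be a state space, possibly infinite, and let $\mathcal A$ be a set of $K\ge2$ actions. The pairs $(S_t,r_t)\in\mathcal S\times[0,1]^K$ are drawn i.i.d. from an unknown distribution, and $p$ denotes the distribution of $S_t$. In round $t$ the learner sees $S_t$, plays $A_t$, and observes $R_t=r_t(A_t)$.

Let $R(a,s)=\mathbb E[r_t(a)\mid S_t=s]$. For a policy $\pi(a|s)$, write
$$R(\pi,s)=\sum_a\pi(a|s)R(a,s),\qquad R(\pi)=\mathbb E\,R(\pi,S_t).$$

A *representation* $\phi$ is a known partition of $\mathcal S$ into $N_\phi$ cells. A *table* for $\phi$ is a policy that assigns one action to each cell. The value of $\phi$ and the regret against it are
$$V(\phi)=\max_{\pi\text{ a table for }\phi}R(\pi),\qquad \Delta_T(\phi)=TV(\phi)-\sum_{t=1}^TR_t .$$
The learner is given a finite family $\Phi$ of representations. We include in $\Phi$ the one-cell representation $\phi_0$, so that $\Delta_T(\phi_0)$ is the regret against the best fixed action.

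A *departure* from a policy $\pi_0$ is a round in which the learner does not simply draw its action from $\pi_0$. The decision to depart may depend on the current state. An algorithm is *proper* if in each round, given the past, it plays a mixture of tables for members of $\Phi$.

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

## 3 Main Results

Our main result bounds the regret of Algorithm 1 against all representations at once.

**Theorem 1.** *Let $T\ge2$, $\beta\in[1/2,2/3]$, $\delta\in(0,1)$, and $L=\ln(2KT|\Phi|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\phi\in\Phi$,*
$$\Delta_T(\phi)\le CK^{4/3}L^4\Big(T^\beta+\min\Big\{N_\phi T^{1-\beta},\;\;T^{2/3}N_\phi^{1/3}+T^{1-\beta/2}N_\phi^{1/4}\Big\}\Big).\tag{1}$$
*In particular, $\beta=2/3$ gives $\Delta_T(\phi)=\tilde O(T^{2/3}N_\phi^{1/3})$. The choice $\beta=1/2$ gives both $\Delta_T(\phi_0)=\tilde O(\sqrt T)$ and $\Delta_T(\phi)=\tilde O(T^{3/4}N_\phi^{1/4})$.*

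Theorem 1 rests on the following test, which is our main technical contribution.

**Theorem 2.** *Suppose every $\phi\in\Phi$ has at most $N$ cells. Let $\pi_0$ be any policy, let $\varepsilon,\delta\in(0,1)$, and let $L=\ln(2KN|\Phi|/(\varepsilon\delta))$. There is a test that runs for at most $CKL^5N/\varepsilon^3$ rounds, makes at most*
$$CKL^5\sqrt N/\varepsilon^2$$
*departures from $\pi_0$, and answers "keep" or "replace". After "replace", a follow-up of $n\le CKLN/\varepsilon^3$ rounds returns a policy $\pi_1$. With probability at least $1-\delta$:*

*(a) If the answer is "keep", then $V(\phi)\le R(\pi_0)+CKL^2\varepsilon$ for all $\phi\in\Phi$.*

*(b) If the answer is "replace", then the follow-up collects reward at least $nR(\pi_0)-CLN/\varepsilon^2$, and*
$$R(\pi_1)\ge R(\pi_0)+\varepsilon/4,\qquad R(\pi_1)\ge\max_{\phi\in\Phi} V(\phi)-\varepsilon/4 .$$

In particular, the test keeps an optimal policy with probability at least $1-\delta$. We also use EXP4-IX (Neu, 2015), in the following form.

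**Lemma 1.** *Run EXP4-IX for $n$ rounds with a prior $\mu$ on a finite set of policies and a learning rate $\eta\le1$. Let $\bar\pi$ be the average of the policies it plays. With probability at least $1-3e^{-\lambda}$, for every $\pi$ in the set, both the average reward and $R(\bar\pi)$ are at least*
$$R(\pi)-4\Big(\frac{\ln(1/\mu(\pi))+\lambda}{\eta n}+\eta K\Big).$$

---

**Algorithm 1:** Selection of side information.

**Input:** $\Phi,T,\beta,\delta$.

Set $E=\lfloor\log_2T\rfloor$ and $\Gamma=c_0K^{1/3}L^2$, with $L$ as in Theorem 1 and $c_0$ a large constant. Start from an arbitrary baseline policy $\pi$.

**For** $e=1,\dots,E$, play an epoch of $\tau=\lfloor T/2^{E-e+1}\rfloor$ rounds:

1. For $N=1,2,4,\dots$, as long as $\varepsilon_N=\Gamma\max\{(N/\tau)^{1/3},\,N^{1/4}\tau^{-\beta/2}\}$ is below $1$:
   - Run the test of Theorem 2 on $\pi$ and $\{\phi:N_\phi\le N\}$, with accuracy $\varepsilon_N$ and failure probability $\delta/(4T^2)$.
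   - If it answers "replace", run the follow-up and set $\pi\leftarrow\pi_1$.
2. Run EXP4-IX with $\eta=\tau^{\beta-1}$ for the rest of the epoch. The prior puts mass $1/2$ on $\pi$ and mass $1/(2|\Phi|K^{N_\phi})$ on each table for each $\phi$.
3. Set $\pi\leftarrow\bar\pi$.

Play $\pi$ in any remaining rounds.

---

The next theorem shows that the number of departures in Theorem 2 has the right dependence on both $N$ and $\varepsilon$.

**Theorem 3.** *Let $K=2$, let $N$ be a power of two, and let $\varepsilon\le1/16$ and $T\ge1$. There are a state distribution, a policy $\pi_0$, and a family $\Phi$ of representations with at most $N$ cells, with $\ln|\Phi|=O(\ln(2NT))$, for which the following holds. Suppose a test uses at most $T$ rounds and $n$ departures. Suppose that, with probability at least $0.9$, it answers "keep" whenever $\pi_0$ is optimal among all policies, and "replace" whenever $\max_\phi V(\phi)\ge R(\pi_0)+\varepsilon$. Then $n\ge\sqrt N/(250\varepsilon^2)$.*

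The policy $\pi_1$ of Theorem 2 need not be a mixture of tables. Without this freedom, almost $N$ departures are needed.

**Theorem 4.** *Let $K=2$, fix an integer $r\ge1$, and let $N$ be sufficiently large. Put $n=\lfloor N^{r/(r+1)}/20\rfloor$ and $\varepsilon=(256\ln N)^{-r}/8$. There are a state distribution, a policy $\pi_0$, and a family of at most $N^2+1$ representations with at most $N$ cells, such that:*

*(a) Suppose a test makes at most $n$ departures, and answers "keep" with probability at least $0.9$ whenever $\max_\phi V(\phi)\le R(\pi_0)$. Then it also answers "keep" with probability at least $3/4$ on some problem with $\max_\phi V(\phi)\ge R(\pi_0)+\varepsilon$.*

*(b) Suppose a proper algorithm has $\mathbb E\Delta_T(\phi_0)\le n/80$ on all problems. Then on some problem $\max_\phi\Delta_T(\phi)\ge\varepsilon T-n$ with probability at least $3/4$.*

Taking $r=4$ and $T=\lceil N^{1.1}\rceil$ shows that no proper algorithm satisfies Theorem 1.

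**Comments on Theorem 1.** Suppose a state consists of $d$ binary attributes with an arbitrary joint distribution. Let $\Phi$ contain the partition induced by each set of at most $\log_2T$ attributes, so that $\ln|\Phi|\le\log_2T\cdot\ln(d+1)$. For every $k$, the regret against the best policy that reads $k$ attributes is then $\tilde O(T^{2/3}2^{k/3})$, with a polylogarithmic dependence on $d$. Neither $k$ nor the attributes are known in advance. Up to the hidden factors, this is the rate that epoch-greedy (Langford and Zhang, 2007) guarantees when it is told which attributes to read.

**Comments on Algorithm 1.** Testing a model before enlarging it follows Foster et al. (2019). A follow-up can cost far more than $T^\beta$, but it is run only when it will improve the baseline, and the improvement repays the cost within the epoch. Zhang (2026) uses detected improvements in a related way to pay for adaptation in switching bandits.

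**Comparison with state-of-the-art.** For a known $N$, EXP4 has regret $\tilde O(\sqrt{NT})$ against all representations with at most $N$ cells (Auer et al., 2002). It gives no better guarantee against the smaller ones.

The best general simultaneous bound known to us comes from corralling (Agarwal et al., 2017, Marinov and Zimmert, 2021). It is $\tilde O(T^\beta+N_\phi T^{1-\beta})$, the first branch of (1). That bound also holds for adversarial rewards and has smaller hidden factors, but it is vacuous for $N_\phi\ge T^\beta$. Theorem 1 improves on it by a power of $T$ once $N_\phi$ is polynomially larger than $T^{1/3}$ (for $\beta=1/2$) or $T^{1/2}$ (for $\beta=2/3$). It remains sublinear until $N_\phi$ reaches $T$, up to the hidden factors.

Foster et al. (2019) obtained the rate $T^{2/3}d^{1/3}$ for nested linear models of dimension $d$, assuming a correct model and an eigenvalue condition. Sublinear estimation of the optimal value has also been studied for linear rewards (Kong et al., 2020, Lee et al., 2023).

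Theorem 2 is closest in spirit to active property testing (Balcan et al., 2012, Blum and Hu, 2018). A single partition can be evaluated by sampling a few of its cells, but doing so for every member of $\Phi$ costs a factor $|\Phi|$. Allowing a test to refer to a larger class than the one under examination is an idea used by Kearns and Ron (2000).

## 4 Proof of Theorem 2

The proof separates two situations. If many representations group the same states together, one set of observations evaluates a cell in all of them at once. If they rarely do, then either most of their tables can be predicted from few observations, or a combination of them improves on $\pi_0$. A collision test checks the predictions.

Every step uses fresh rounds and is analyzed conditionally on earlier steps. "With high probability" (w.h.p.) means with failure probability at most $e^{-c'L}$, where $c'$ can be made as large as needed by increasing the constants in the sample sizes. There are $e^{O(L)}$ such events, so a union bound covers them all. The concentration inequalities we use are standard (Boucheron et al., 2013). Put $m=\lceil c_1LN/\varepsilon^3\rceil$ for a large constant $c_1$, and $J=\lfloor\log_2|\Phi|\rfloor+1$.

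**Reduction to one action.** Fix an action $a$ and let $f(s)=R(a,s)-R(\pi_0,s)$. A *query* tosses a fair coin. On heads it plays $a$ and records $Y=2R_t-1$. On tails it plays $\pi_0$ and records $Y=1-2R_t$. Thus $|Y|\le1$ and $\mathbb E[Y\mid S]=f(S)$. Queries are the only departures of the test.

For $u:\mathcal S\to[0,1]$, playing $a$ with probability $u(s)$ and $\pi_0$ otherwise has value $R(\pi_0)+\mathbb E[uf]$. For a set $c$ let $y(c)=\mathbb E[f\mathbb I_c]$. For a family $\sigma$ of disjoint sets let
$$\mathrm{gain}(\sigma)=\sum_{c\in\sigma}y(c)_+,\qquad \mathrm{loss}(\sigma)=\sum_{c\in\sigma}y(c)_- .$$
The difference $V(\phi)-R(\pi_0)$ is at most the sum of $\mathrm{gain}(\phi)$ over the $K$ actions. So for part (a) it suffices to certify $\mathrm{gain}(\phi)=O(L^2\varepsilon)$ for each action in turn.

**Equalizing the cells.** A *system* is a family of at most $4N$ disjoint sets, called cells, each of probability at most $1/N$. It need not cover $\mathcal S$.

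Append an independent uniform variable to the state. A policy that uses this variable is simply a randomized policy. Observe $m$ states and let $\hat p$ be their empirical distribution. W.h.p., $p(c)\le2\hat p(c)+1/N$ for every cell of every $\phi$. Use the appended variable to split $c$ into $\lceil2N\hat p(c)\rceil+1$ equal parts. This turns each $\phi$ into a system with the same gain and with loss at most $1$.

**Alarms.** To raise an *alarm* is to stop, answer "replace", and name a class of functions $u:\mathcal S\to[0,1]$. The alarm is *justified* if some member has $\mathbb E[uf]>\varepsilon$. The class will either be finite, with logarithmic size $O(LN/\varepsilon)$, or be the class $\mathcal U$ in (3) below.

**Lemma 2.** *Let $\Sigma$ be a list of at most $|\Phi|$ systems, each with loss at most $D$, where $D\ge D_0=10^6J\varepsilon$. There is a procedure, called a pass, that uses $O(L^3N/\varepsilon^3)$ rounds and $O(L^3\sqrt N/\varepsilon^2)$ queries. It either raises an alarm or replaces at least half of the systems $\sigma\in\Sigma$ by systems $\sigma'$. W.h.p. any alarm is justified, and every replacement satisfies*
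$$\mathrm{loss}(\sigma')\le D/2,\qquad\mathrm{gain}(\sigma)\le\mathrm{gain}(\sigma')+O(J\varepsilon).$$

*Proof of Theorem 2, given Lemma 2.* For $D=1,\frac12,\frac14,\dots$, while $D\ge D_0$, run passes on the systems not yet replaced at this level. Each level takes at most $J$ passes, so there are $O(L^2)$ passes per action.

If no alarm occurs, all final systems have loss at most $D_0$. Use $O(L/\varepsilon^2)$ queries to estimate $y(\bigcup\sigma)$ within $\varepsilon$ for each final system. If an estimate exceeds $2\varepsilon$, raise a justified alarm with the single function $\mathbb I_{\bigcup\sigma}$. Otherwise
$$\mathrm{gain}(\sigma)=y(\textstyle\bigcup\sigma)+\mathrm{loss}(\sigma)\le3\varepsilon+D_0 .$$
Adding $O(J\varepsilon)$ for each of the $O(L)$ levels gives $\mathrm{gain}(\phi)=O(L^2\varepsilon)$. Answer "keep" if no action raises an alarm. This proves (a) and the bounds on the rounds and departures of the test.

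For (b), consider a justified alarm. If it names $\mathcal U$, the follow-up first makes $O(LN/\varepsilon^2)$ queries. As noted after (3), these estimate $\mathbb E[uf]$ within $\varepsilon/4$ uniformly over $\mathcal U$, and we retain only the empirical maximizer. In either case we now have a finite class of policies containing one of value at least $R(\pi_0)+\varepsilon/2$.

Add all tables for $\Phi$ to this class. Its logarithmic size remains $O(LN/\varepsilon)$. Run EXP4-IX with the uniform prior and $\eta=\varepsilon/(32K)$. After $O(KLN/\varepsilon^3)$ rounds the error in Lemma 1 is at most $\varepsilon/4$. Hence $\pi_1=\bar\pi$ satisfies both inequalities in (b), and the average reward of this run is at least $R(\pi_0)$. Only the initial $O(LN/\varepsilon^2)$ queries can cause a shortfall. ∎

The next four lemmas construct the pass.

### 4.1 Removing the parts that many systems share

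Let $w(x)$ be the fraction of systems in $\Sigma$ that cover $x$. This function stays fixed during the pass. Intersect every cell with the layers $\{2^{-i-1}<w\le2^{-i}\}$, and call the resulting sets *slices*. A cell has at most $J$ nonempty slices.

The slices will shrink during the construction. At any moment, let $k(x,x')$ be the fraction of systems in which $x$ and $x'$ lie in the same current slice. Define
$$B(x)=\{x':k(x,x')>w(x)/\sqrt N\},\qquad a_x=\frac{Nk(x,\cdot)}{w(x)}\,\mathbb I_{B(x)},\qquad b_x=\frac{Nk(x,\cdot)}{w(x)}\,(1-\mathbb I_{B(x)}),$$
with $a_x=b_x=0$ when $w(x)=0$. Since $k(x,\cdot)\le w(x)$ and slices have probability at most $1/N$,
$$0\le a_x\le N,\qquad0\le b_x\le\sqrt N,\qquad\mathbb E[a_x+b_x]\le1.\tag{2}$$
Write $\deg(x)=\mathbb E[a_x]$.

To *carve at* a state $z$ is to do the following simultaneously in every system that has a current slice containing $z$. We remove from that slice its intersection with the current $B(z)$, and call the removed set a *piece*. Carving can only decrease $k$, and therefore can only decrease $\deg(x)$, for every $x$.

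**Lemma 3.** *Using $O(Lm)$ rounds and no queries, we can carve at $q=O(LN/\varepsilon)$ states so that w.h.p. $p\{x:\deg(x)>2\varepsilon\}\le2\varepsilon^2$ at the end. Every state belongs to at most $2\sqrt N$ of the sets $B_1,\dots,B_q$ used for carving.*

*Proof.* Let $w^\circ(x)$ be the fraction of systems that still have $x$ in a slice. Put $h=w^\circ/w\in[0,1]$, with $h=0$ where $w=0$. If $x\in B(z)$, then $x$ and $z$ lie in the same layer, so $w(x)\le2w(z)$. Carving at $z$ therefore lowers $h(x)$ by
$$\frac{k(z,x)}{w(x)}\ge\frac{a_z(x)}{2N}>\frac1{2\sqrt N}.$$
This proves the second claim. It also shows that carving at $z$ lowers $\mathbb Eh$ by at least $\deg(z)/(2N)$.

Let $q_0=\lceil8N/\varepsilon\rceil$ and $H=\mathcal S$. Repeat the following phase $O(L)$ times.

1. Observe $m$ states, and stop if fewer than $q_0$ lie in $H$.
2. Otherwise carve successively at the first $q_0$ that lie in $H$.
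3. Observe $m$ more states, and let $\widehat{\deg}(x)$ be the average of $a_x$ over them.
4. Replace $H$ by $\{x\in H:\widehat{\deg}(x)>\varepsilon\}$.

In a completed phase, the carving points are i.i.d. from $p(\cdot\mid H)$, and their degrees at the moments of carving sum to at most $2N$. The mean degree under $p(\cdot\mid H)$ never increases. Its expectation at the end of the phase is thus at most $2N/q_0\le\varepsilon/4$. Since $\widehat\deg$ is unbiased, Markov's inequality shows that the phase shrinks $p(H)$ by a factor of at least $4$ in expectation.

So w.h.p. it does not happen that all phases are completed and $p(H)>\varepsilon^2$. By Chernoff's bound, w.h.p. we also do not stop early while $p(H)>\varepsilon^2$.

Finally, for a fixed $x$ with $\deg(x)>2\varepsilon$, Chernoff's bound gives $\Pr[\widehat\deg(x)\le\varepsilon]\le e^{-m\varepsilon/(4N)}$. By Fubini's theorem and Markov's inequality, the states that leave $H$ with degree above $2\varepsilon$ have total probability at most $\varepsilon^2$ w.h.p. ∎

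Each system now has disjoint pieces $Q_i\subseteq B_i$, some possibly empty. The sets $B_i$ are common to all systems. This lets us evaluate the pieces of all systems together, by multilevel Monte Carlo (Giles, 2008).

**Lemma 4.** *Using $O(L^3N/\varepsilon^3)$ rounds and $O(L^3\sqrt N/\varepsilon^2)$ queries, we can w.h.p. estimate $G=\sum_iy(Q_i)_+$ within $\varepsilon$, for all systems simultaneously.*

*Proof.* Fix a system. Regard $Y$ as defined in every round, and observed only in queries. Given $t$ rounds, let $y_i^t$ be the average of $Y\mathbb I_{Q_i}(S)$ and let $G_t=\sum_i(y_i^t)_+$. Then
$$|\mathbb EG_t-G|\le\sum_i\sqrt{p(Q_i)/t}\le\sqrt{q/t}.$$
One observation changes $G_t$ by at most $2/t$, so $\operatorname{Var}G_t\le1/t$ by the Efron–Stein inequality.

Let $j^*=\lceil\log_2q\rceil$, $t_0=\lceil128(j^*+1)/\varepsilon^2\rceil$, and $t_j=2^jt_0$. Compute $Z_0=G_{t_0}$ from $t_0$ queries. For $1\le j\le j^*$, select each index $i$ independently with probability $2^{-j}$. Take $t_j$ fresh rounds and query those whose state lies in a selected $B_i$. Compute
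$$Z_j=2^j\sum_{i\text{ selected}}\big[(y_i^{t_j})_+-(y_i^{t_{j-1}})_+\big],$$
where $y_i^{t_{j-1}}$ uses the first half of these rounds.

Given all the pairs $(S,Y)$, the mean of $Z_j$ is $G_{t_j}-G_{t_{j-1}}$, which has variance at most $3/t_0$. The expected conditional variance is at most
$$2^j\sum_i\mathbb E\big(y_i^{t_j}-y_i^{t_{j-1}}\big)^2\le2^j\sum_i\frac{p(Q_i)}{t_j}\le\frac1{t_0}.$$
Thus $\sum_jZ_j$ has bias at most $t_0^{-1/2}\le\varepsilon/2$ and variance at most $4(j^*+1)/t_0$. By Chebyshev's inequality it is within $\varepsilon$ of $G$ with probability at least $7/8$.

This trial takes at most $4qt_0$ rounds, and its queries do not depend on the system. By Lemma 3 their expected number is at most $2\sqrt N(j^*+1)t_0$. Abort the trial, with an arbitrary output, if it needs more than eight times that many. It still succeeds with probability at least $3/4$. For each system, take the median of $O(L)$ trials. ∎

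### 4.2 Predicting what remains

From now on $k$, $a_x$ and $b_x$ refer to the carved slices, and $c^\circ$ denotes what remains of a cell $c$. Let $\Psi(x)$ have one coordinate for each slice of each system. The coordinate equals $\sqrt{N/|\Sigma|}$ if the slice contains $x$, and $0$ otherwise. Then
$$\Psi(x)\cdot\Psi(x')=Nk(x,x')=w(x)\big(a_x(x')+b_x(x')\big),\qquad\|\Psi(x)\|^2\le N.$$
Writing $[\cdot]$ for clipping to $[0,1]$, define
$$\mathcal U=\big\{[\alpha w+\theta\cdot\Psi]:0\le\alpha\le1,\ \|\theta\|\le1\big\}.\tag{3}$$
By the contraction inequality, the classes $\{uf\}$ and $\{uY\}$ have Rademacher complexity at most $(1+\sqrt N)/\sqrt n$ on $n$ samples. By McDiarmid's inequality, $O(LN/\varepsilon^2)$ samples therefore estimate $\mathbb E[uf]$ within $\varepsilon/4$, uniformly over $\mathcal U$, w.h.p.

The next lemma is the core of the proof. It predicts tables with up to $4N$ entries from about $\sqrt N/\varepsilon^2$ rewards, unless $\mathcal U$ contains an improvement. Its constraints resemble the Dantzig selector (Candès and Tao, 2007), and its dichotomy resembles dense model theorems (Reingold et al., 2008).

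**Lemma 5.** *There is a procedure that uses $O(m)$ rounds and $O(L\sqrt N/\varepsilon^2)$ queries, and either fails or outputs numbers $\hat y(c^\circ)$ for all cells of all systems. If $\max_{u\in\mathcal U}\mathbb E[uf]\le\varepsilon$, then w.h.p. it does not fail, and the errors*
$$e_\sigma=N\sum_{c\in\sigma}\big(y(c^\circ)-\hat y(c^\circ)\big)^2$$
*have average at most $1000J\varepsilon D$ over $\sigma\in\Sigma$.*

*Proof.* Observe states $X_1,\dots,X_m$ without querying, and write $\langle g,g'\rangle=\frac1m\sum_ig(X_i)g'(X_i)$. Functions on this sample are treated as vectors indexed by $i$. Then make $O(L\sqrt N/\varepsilon^2)$ queries in consecutive rounds, and let $\hat b_i$ be the average of $b_{X_i}(S)Y$ over them.

Choose any $\hat f\in[-1,1]^m$ such that
$$|\langle b_{X_i},\hat f\rangle-\hat b_i|\le\varepsilon\ \text{ for all }i,\qquad\langle w,\hat f\rangle\ge-D-\varepsilon,\qquad\langle u,\hat f\rangle\le2\varepsilon\ \text{ for all }u\in\mathcal U.\tag{4}$$
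Fail if there is none. Otherwise output $\hat y(c^\circ)=\langle\mathbb I_{c^\circ},\hat f\rangle$.

The following events hold w.h.p.

1. For all $i$, $|\langle b_{X_i},f\rangle-\hat b_i|\le\varepsilon$ and $\langle a_{X_i},1\rangle\le2\deg(X_i)+\varepsilon$.
2. At most $4\varepsilon^2m$ indices have $\deg(X_i)>2\varepsilon$. We call them exceptional.
3. For all $u\in\mathcal U$, $|\langle u,f\rangle-\mathbb E[uf]|\le\varepsilon$.
4. For all cells, $|\langle\mathbb I_{c^\circ},f\rangle-y(c^\circ)|\le\varepsilon/(2N)$.

For event 1, condition on $X_i$ and apply Bernstein's inequality with (2), which gives $\mathbb Eb_x^2\le\sqrt N$ and $\mathbb Ea_x^2\le N\deg(x)$. The term contributed by $X_i$ itself is $O(N/m)$. Event 2 follows from Lemma 3 and Chernoff's bound. Event 3 was shown above. Event 4 is Bernstein's inequality with variance at most $1/N$.

We have $w\in\mathcal U$. Also $\mathbb E[wf]\ge-D$, since it is the average of $y(\bigcup\sigma)$ over the systems before carving. So under the hypothesis of the lemma, $f$ itself satisfies (4), and the procedure does not fail.

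Put
$$d=f-\hat f,\qquad\vartheta=\frac1m\sum_id(X_i)\Psi(X_i),\qquad v=\vartheta\cdot\Psi,\qquad\mathcal E=\|\vartheta\|^2=\langle v,d\rangle .$$
Then $v(X_i)=w(X_i)\langle a_{X_i}+b_{X_i},d\rangle$. We have $|d|\le2$, and $|\langle b_{X_i},d\rangle|\le2\varepsilon$ because both $f$ and $\hat f$ satisfy (4). Moreover, $\langle a_{X_i},1\rangle$ is always at most $3$, and is at most $5\varepsilon$ unless $i$ is exceptional. Hence
$$|v(X_i)|\le12\varepsilon\,w(X_i)+6\,\mathbb I\{i\text{ exceptional}\}.\tag{5}$$

Assume $\mathcal E>0$. Let $\alpha=\min\{1/2,\,12\varepsilon/\sqrt{\mathcal E}\}$ and
$$u_\pm=\alpha\Big(w\pm\frac v{12\varepsilon}\Big).$$
Both $[u_+]$ and $[u_-]$ belong to $\mathcal U$. By (5), clipping affects only exceptional indices, each by at most $\alpha/(2\varepsilon)$. Its average effect is thus at most $2\alpha\varepsilon$. Apply the last constraint of (4) to $f$ with $[u_+]$ and to $\hat f$ with $[u_-]$, and add:
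$$\alpha\Big(\langle w,f+\hat f\rangle+\frac{\mathcal E}{12\varepsilon}\Big)=\langle u_+,f\rangle+\langle u_-,\hat f\rangle\le4\varepsilon+4\alpha\varepsilon .$$
Now use $\langle w,f+\hat f\rangle\ge-2D-2\varepsilon$ and $1/\alpha\le2+\sqrt{\mathcal E}/(12\varepsilon)$. This gives
$$\mathcal E\le24\varepsilon D+168\varepsilon^2+4\varepsilon\sqrt{\mathcal E}.$$
Since $4\varepsilon\sqrt{\mathcal E}\le\mathcal E/2+8\varepsilon^2$ and $D\ge\varepsilon$, we get $\mathcal E\le400\varepsilon D$.

By definition, $\mathcal E$ is the average over systems of $N\sum_g\langle\mathbb I_g,d\rangle^2$, where $g$ ranges over the slices. Each $c^\circ$ is a union of at most $J$ slices. By the Cauchy–Schwarz inequality and event 4, the average of $e_\sigma$ is at most $2J\mathcal E+2\varepsilon^2\le1000J\varepsilon D$. ∎

### 4.3 Checking the predictions

Put $\zeta=2000J\varepsilon D$. The statistic below is a version of collision counting (Goldreich and Ron, 2000).

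**Lemma 6.** *For any fixed predictions $\hat y$, $O(L\sqrt N/\varepsilon^2)$ queries w.h.p. give estimates with $|\hat e_\sigma-e_\sigma|\le(e_\sigma+\zeta)/2$ for all $\sigma\in\Sigma$.*

*Proof.* Fix $\sigma$ and regard $y$ and $\hat y$ as vectors indexed by the sets $c^\circ$. Let $\tilde y$ and $\tilde y'$ be the empirical versions of $y$ from two independent batches of $n$ queries. Their covariance matrices are bounded by $I/(nN)$, in dimension at most $4N$. So the statistic $N(\tilde y-\hat y)\cdot(\tilde y'-\hat y)$ has mean $e_\sigma$ and variance at most $2e_\sigma/n+4N/n^2$.

For $n\ge16\sqrt N/\varepsilon^2$ this variance is at most $(e_\sigma+\zeta)^2/16$. The statistic thus has the required accuracy with probability at least $3/4$. Take the median of $O(L)$ repetitions, using the same queries for all systems. ∎

*Proof of Lemma 2.* The pass has four steps, whose costs add up to the stated bounds.

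1. Carve as in Lemma 3.
2. Apply Lemma 4. If the estimate for some system exceeds $2\varepsilon$, raise an alarm with the indicators of the at most $2^q$ unions of its pieces.
3. Apply Lemmas 5 and 6, and call $\sigma$ *verified* if $\hat e_\sigma\le2\zeta$. If the procedure of Lemma 5 fails, or fewer than half of the systems are verified, raise an alarm with $\mathcal U$.
4. Replace each verified $\sigma$ by $\sigma'=\{c^\circ:\hat y(c^\circ)\ge-D/(16N)\}$.

An alarm in step 2 is justified, since the union of the pieces with $y(Q_i)>0$ has $y>\varepsilon$. Without that alarm, the pieces of every system have gain at most $3\varepsilon$.

Suppose $\max_{\mathcal U}\mathbb E[uf]\le\varepsilon$. By Lemma 5 and Markov's inequality, at least half of the systems have $e_\sigma\le\zeta$, and by Lemma 6 these are verified. So an alarm in step 3 is also justified.

A verified system has $e_\sigma\le5\zeta$ by Lemma 6. Each deleted set has $\hat y<-D/(16N)$, and so
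$$y_+\le\frac{(y-\hat y)^2}{4|\hat y|}\le\frac{4N}D(y-\hat y)^2 .$$
By subadditivity of $x\mapsto x_+$,
$$\mathrm{gain}(\sigma)\le\mathrm{gain}(\sigma')+3\varepsilon+20\zeta/D=\mathrm{gain}(\sigma')+O(J\varepsilon).$$
Each retained set has $y_-\le D/(16N)+|y-\hat y|$. There are at most $4N$ of them, so by the Cauchy–Schwarz inequality
$$\mathrm{loss}(\sigma')\le D/4+2\sqrt{e_\sigma}\le D/4+200\sqrt{J\varepsilon D}\le D/2,$$
where the last step uses $D\ge D_0$. ∎

## 5 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The argument follows Neu (2015). In round $t$, each policy $\pi$ draws a recommendation $a_t(\pi)$ and has weight proportional to $\mu(\pi)\exp(-\eta\sum_{s<t}\hat\ell_s(a_s(\pi)))$. Let $P_t(a)$ be the normalized weight recommending $a$. The algorithm plays $A_t\sim P_t$ and sets
$$\hat\ell_t(a)=\frac{(1-R_t)\,\mathbb I\{A_t=a\}}{P_t(a)+\eta}.$$
With $Z_t=\hat\ell_t(A_t)$, we have $\sum_aP_t(a)\hat\ell_t(a)=1-R_t-\eta Z_t$ and $\sum_aP_t(a)\hat\ell_t(a)^2\le Z_t$. The usual inequality for exponential weights therefore gives
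$$\sum_t(1-R_t)\le\sum_t\hat\ell_t(a_t(\pi))+\frac{\ln(1/\mu(\pi))}\eta+\frac32\sum_t\eta Z_t .$$
Each of the following three bounds fails with probability at most $e^{-\lambda}$.

- Since $\eta Z_t\in[0,1]$ has conditional mean at most $\eta K$, we have $\sum_t\eta Z_t\le2\eta Kn+\lambda$.
- The inequality $e^{z/(1+z)}\le1+z$ shows that $e^{\eta\hat\ell_t(a_t(\pi))}$ has conditional mean at most $e^{\eta(1-R(\pi))}$. Markov's inequality and a $\mu$-weighted union bound give $\sum_t\hat\ell_t(a_t(\pi))\le n(1-R(\pi))+(\ln(1/\mu(\pi))+\lambda)/\eta$ for all $\pi$.
- By Azuma's inequality, $nR(\bar\pi)\ge\sum_tR_t-\lambda/\eta-\eta n$.

Combining these proves the lemma. ∎

*Proof of Theorem 1.* There are at most $T^2$ calls to Theorem 2. In each call $N\le T$ and $\varepsilon_N\ge T^{-1/3}$, so its logarithmic factor is $O(L)$. With probability at least $1-\delta$, all these calls succeed, as do the applications of Lemma 1 and Azuma's inequality below, with $\lambda=O(L)$.

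Consider an epoch of length $\tau$ with initial baseline $\pi$. It has $O(L)$ calls. Since $N/\varepsilon_N^3\le\tau/\Gamma^3$, they take $O(KL^6\tau/\Gamma^3)$ rounds in total, which is at most $\tau/4$ for large $c_0$. Since $\sqrt N/\varepsilon_N^2\le\tau^\beta/\Gamma^2$, the tests make $O(KL^2\tau^\beta)$ departures in total.

A replacement at size $N$ costs $O(LN/\varepsilon_N^2)=O(L\tau\varepsilon_N/\Gamma^3)$ in its follow-up. It raises the value of the baseline by at least $\varepsilon_N/4$ while at least $3\tau/4$ rounds remain. For large $c_0$ this covers the cost.

By Lemma 1, step 2 loses $O(KL\tau^\beta)$ against the last baseline, where we use $\beta\ge1/2$. Azuma's inequality accounts for a further $O(\sqrt{L\tau})$ during the tests. So the reward of the epoch is at least
$$\tau R(\pi)-O(KL^2\tau^\beta).\tag{6}$$

Fix $\phi$, and let $N$ be the power of two with $N_\phi\le N<2N_\phi$. By Theorem 2, whichever answer is given at size $N$, the baseline at the end of step 1 has value at least $V(\phi)-O(KL^2\varepsilon_N)$. This is trivially true if $\varepsilon_N\ge1$.

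Apply Lemma 1 both to this baseline and to the best table for $\phi$. The policy $\bar\pi$ that starts the next epoch satisfies
$$V(\phi)-R(\bar\pi)=O\big(KL\tau^{\beta-1}+\min\{LN_\phi\tau^{-\beta},\ KL^2\varepsilon_N\}\big).\tag{7}$$

The first epoch has length $1$, each later epoch is at most three times as long as its predecessor, and at most $E+2$ rounds are left over. Combining (6) and (7) and summing the geometric series gives (1), because $KL^2\Gamma=O(K^{4/3}L^4)$. ∎

## 6 Proofs of Theorems 3 and 4

In both constructions $\pi_0$ always plays action 1, whose reward is a known constant. Only plays of action 2 are informative, and each of them is a departure.

*Proof of Theorem 3.* We combine a random-sign construction, as in Paninski (2008), with hashing. Let the state be uniform on the smallest field of characteristic two with at least $\max(N,10T^2)$ elements. For each polynomial of degree at most two, partition the states by the first $\log_2N$ bits of its value. For $\phi$ drawn uniformly from this list, the cell labels of any three distinct states are independent and uniform.

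Action 1 has reward $\frac12+2\varepsilon$. Under $P_0$, action 2 is Bernoulli with mean $\frac12$, so $\pi_0$ is optimal. Under $P_\phi$, its mean on each cell of $\phi$ is $\frac12\pm4\varepsilon$, with independent fair signs. By symmetry, $V(\phi)\ge R(\pi_0)+\varepsilon$ with probability at least $1/2$. The test therefore answers "replace" with probability at most $0.1$ under $P_0$, and at least $0.45$ under every $P_\phi$.

The $T$ states are distinct with probability at least $0.95$. Condition on such a sequence and on the test's random seed. We may assume that $n\le T$ and, by adding observations at the end, that action 2 is observed at exactly $n$ distinct states $s_1,\dots,s_n$. Encode the rewards as $Y_i=\pm1$, and put $\gamma=8\varepsilon$ and
$$W_i=\sum_{j<i}Y_j\,\mathbb I\{s_j\text{ and }s_i\text{ share a cell of }\phi\}.$$
Under $P_\phi$, the conditional mean of $Y_i$ is $\gamma\tanh(W_i\operatorname{artanh}\gamma)$. Its absolute value is at most $\min\{1/2,\,2\gamma^2|W_i|\}$. Since $-\frac12\ln(1-x^2)\le x^2$ for $|x|\le1/2$, the chain rule gives
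$$\mathrm{KL}(P_0\|P_\phi)\le4\gamma^4\sum_i\mathbb E_0W_i^2 .$$
For a fixed history, the average of $W_i^2$ over $\phi$ is
$$(i-1)\Big(\frac1N-\frac1{N^2}\Big)+\frac1{N^2}\Big(\sum_{j<i}Y_j\Big)^2,$$
which has expectation $(i-1)/N$ under $P_0$. By Pinsker's inequality, the average total variation distance between $P_0$ and $P_\phi$ is at most $\gamma^2n/\sqrt N$. Hence $0.35\le0.05+64\varepsilon^2n/\sqrt N$, which gives the claim. ∎

*Proof of Theorem 4.* Let $\kappa$ be the smallest power of two that is at least $128\ln N$, and take $\kappa N$ equally likely states. Draw $N^2$ independent uniform partitions into $N$ cells of size $\kappa$, and add $\phi_0$.

Call a partition *bad* for a set $Q$ of at most $n$ states if some cell contains more than $r$ members of $Q$. This has probability at most $n^{r+1}/N^r\le1/400$. By Hoeffding's inequality, more than a tenth of the $N^2$ partitions are bad for $Q$ with probability at most $e^{-N^2/100}$. There are at most $2^{\kappa N}$ sets $Q$. So for large $N$ we can fix the partitions so that this happens for no $Q$.

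Action 1 has reward $3/4$. Action 2 has a deterministic reward $\xi_s\in\{0,1\}$ in state $s$.

Under $P_0$, the $\xi_s$ are independent fair bits. A given cell has mean above $5/8$ with probability at most $e^{-\kappa/32}\le N^{-4}$. So with probability $1-o(1)$ no cell of any representation does, and then $\max_\phi V(\phi)=3/4$.

Under $P_1$, choose one of the $N^2$ partitions uniformly and identify each of its cells with the field $\mathbb F_\kappa$. Independently on each cell, let $\xi$ be the first bit of a uniformly random polynomial of degree less than $r$. Any $r$ bits within a cell are independent and fair, yet a cell consists entirely of ones with probability at least $\kappa^{-r}$. So with probability $1-o(1)$, the chosen partition has value at least $3/4+\kappa^{-r}/8\ge3/4+\varepsilon$.

Consider a history that reveals $\xi$ on a set $Q$ of at most $n$ states. It has the same likelihood under $P_0$ as under $P_1$ conditioned on any partition that is not bad for $Q$. Therefore
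$$P_1(F)\ge0.9\,P_0(F)\tag{8}$$
for every event $F$ that is determined by the history and on which action 2 is played at most $n$ times.

For (a), let $F$ be the answer "keep". Then $P_0(F)\ge0.9-o(1)$, so $P_1(F)\ge0.81-o(1)$ by (8). Some problem with $\max_\phi V(\phi)\ge3/4+\varepsilon$ thus gives $F$ probability at least $3/4$.

For (b), suppose that all cell means are at most $5/8$. A mixture of tables that plays action 2 with probability $x$ then has value at most $3/4-x/8$. So the algorithm plays action 2 at most $n/10$ times in expectation. Let $F$ be the event that it does so at most $n$ times. Again $P_0(F)\ge0.9-o(1)$, and we obtain a problem as in (a). On $F$ the total reward is at most $3T/4+n$, so the regret on that problem is at least $\varepsilon T-n$. ∎

## 7 Discussion

In stochastic problems, a learner can be offered a large family of groupings of its side information, none of them correct, and be charged against each according to that grouping's own size. The known impossibility of model selection for general policy classes does not extend to such families when $\ln|\Phi|$ is small. The gain depends on refining and combining the representations, since no proper algorithm attains it.

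We have determined the number of departures needed by the test, up to factors polynomial in $K$ and logarithms. We have not determined the optimal regret. In particular, we do not know whether $\tilde O(\sqrt{N_\phi T})$ is attainable for all $\phi$ at once. Two features of the analysis stand in the way: every departure is charged a full unit of reward, and carving can create about $N/\varepsilon$ pieces.

Our algorithm also enumerates $\Phi$ and maintains weights on exponentially many tables. Efficient versions for structured families remain open, as does an extension to adversarial rewards.
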